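# DOMINATING THE GRENANDER ESTIMATOR: FASTER INDIVIDUAL RATES AT NO COST

Claude

*Autonomous unpublished manuscript*

We construct an estimator of a decreasing density on $(0,+\infty)$, itself a decreasing density, whose $\mathbb L^1$-risk is strictly smaller than that of the Grenander estimator for every sample size $n$ and every decreasing density $f$. Its risk is moreover $o(n^{-1/3})$ at each fixed decreasing $f$ such that $\int (f(x)/x)^{1/2}dx<+\infty$, without any smoothness assumption. Under this tail condition, the ratio of the two risks tends to zero whenever $f'$ is not zero almost everywhere. This last restriction cannot be dropped, and $o(n^{-1/3})$ cannot be replaced by any given faster rate. The construction uses $\mathbb L^1$-confidence balls which are valid for all decreasing densities and whose radius is $o(n^{-1/3})$ under the same tail condition.

*Key words and phrases.* Decreasing densities, Grenander estimator, inadmissibility, superefficiency, confidence balls.

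## 1. Introduction.

Let $\mathscr F$ be the set of all decreasing (that is, nonincreasing and left-continuous) densities on $(0,+\infty)$. We observe $n$ i.i.d. variables with density $f\in\mathscr F$ and judge an estimator $\hat f_n$ by
$$R_n(f,\hat f_n)=\mathbb E_f\|\hat f_n-f\|,$$
where $\|\cdot\|$ is the $\mathbb L^1$-norm. The standard choice is the estimator $\tilde f_n$ of Grenander (1956), the left derivative of the least concave majorant of the empirical c.d.f. See Samworth (2025) for a recent account.

For an interval $J$, let $f(J)=\int_Jf$ and let $bf(J)$ be the $\mathbb L^1(J)$-distance between $f$ and its average over $J$. According to Birgé (1989), any finite partition $\mathscr J$ of $(0,+\infty)$ into intervals satisfies
$$R_n(f,\tilde f_n)\le\sum_{J\in\mathscr J}\min\big\{2f(J),\ 2bf(J)+3(f(J)/n)^{1/2}\big\}.\tag{1.1}$$
[His Lemma 1 reduces the risk to those of the Grenander estimators restricted to each $J$. For these, the first bound is trivial and the second follows from his inequality (2.3).] For regular $f$, Groeneboom (1985) and Groeneboom, Hooghiemstra and Lopuhaä (1999) found that $n^{1/3}R_n(f,\tilde f_n)$ converges to about $0.82\,I(f)$, where
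$$I(f)=\int|f(x)f'(x)/2|^{1/3}dx.$$
We define $I(f)$ on the whole of $\mathscr F$ by means of the derivative almost everywhere. No estimator improves on the order $n^{-1/3}$ uniformly over the decreasing densities with a given bound and a given compact support [Birgé (1987a)].

Kernel methods converge faster when $f$ is smooth. Birgé (1989) therefore presents the matter as a choice between a pessimist, who keeps $\tilde f_n$, and an optimist, who bets on a second derivative and may lose if $n$ is moderate or $f$ irregular. We shall ask what the bet has to cost. Suppose that the pessimist will only accept an estimator whose risk *never* exceeds that of $\tilde f_n$, for any $n$ and any $f$, with no multiplicative constant and no remainder. Can such an estimator have a faster rate, and at which densities?

The answer requires no smoothness, but only the tail condition
$$\int_0^{+\infty}(f(x)/x)^{1/2}dx<+\infty.\tag{T}$$
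It is weaker than assumption A1 of Birgé (1989), and by the Cauchy–Schwarz inequality it holds as soon as $\mathbb E_f|\log X|^s<+\infty$ for some $s>1$. Our main result, Theorem 3, provides a single sequence of estimators with values in $\mathscr F$ such that
$$R_n(f,\hat f_n)<R_n(f,\tilde f_n)\quad\text{for all }n\ge1\text{ and all }f\in\mathscr F,\tag{1.2}$$
$$n^{1/3}R_n(f,\hat f_n)\to0\quad\text{for all }f\in\mathscr F\text{ satisfying (T)},\tag{1.3}$$
$$R_n(f,\hat f_n)/R_n(f,\tilde f_n)\to0\quad\text{if, in addition, }I(f)>0.\tag{1.4}$$
When $I(f)>0$ and $f$ is piecewise $C^2$ on a compact support, the risk is $O(n^{-2/5})$. Theorem 4 shows that no estimator satisfies (1.4) without the restriction on $I(f)$, or (1.3) with a prescribed speed.

The idea is as follows. By Lebesgue's theorem, a monotone function is nearly affine at small scales around almost every point. A piecewise affine estimator $g_n$ with free knots should therefore have an error $o(n^{-1/3})$. Monotonicity also allows us to certify from the data that this has happened, and we use $g_n$ only in that case. However, a certificate is sometimes wrong, and (1.2) leaves no room to pay for such errors. We create this room by replacing each jump of $\tilde f_n$ by a short ramp. To first order this never increases the loss, and it decreases the loss when the graph of $f$ passes through the jump. Most of the work consists in showing that this gain exceeds the second-order terms, uniformly in $n$ and $f$.

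Smooth competitors of $\tilde f_n$ were studied by Devroye (1987), van der Vaart and van der Laan (2003), Kosorok (2008) and Lopuhaä and Musta (2019). Their comparisons are asymptotic and assume smoothness. The exact comparisons of Jankowski and Wellner (2009), for discrete distributions, are in favour of the Grenander estimator, as are the results of Cator (2011) on estimation at a point. Piecewise polynomial estimators satisfy oracle inequalities up to constant factors [Chan, Diakonikolas, Servedio and Sun (2014), Hao, Jain, Orlitsky and Ravindrakumar (2022)]. Our $g_n$ is of this kind, but such inequalities cannot give (1.2).

The closest relative of (1.3) is the work of Brown, Low and Zhao (1997), who showed that under a global loss one may be superefficient at every point of a smoothness class. Improving a step estimator by interpolation goes back at least to Read (1972), for the empirical c.d.f. What we add is that a gain in rate is compatible with exact domination over the whole of $\mathscr F$.

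Two limitations should be kept in mind.

1. The convergence in (1.3) is not uniform in $f$, as the minimax bound shows.
2. Our estimator involves universal constants which we do not evaluate. We make no claim about the size of the gain at moderate $n$.

Throughout, $c,C,C'$ denote positive universal constants, which may change from line to line.

## 2. Nonasymptotic risk of a smoothed Grenander estimator.

Let $N(J)$ be the number of observations in $J$, and put $\lambda=nf$, $\Lambda(J)=nf(J)$ and $\tilde\lambda=n\tilde f_n$. Recall that
$$\tilde\lambda(x)=\inf_{0\le u<x}\ \sup_{v\ge x}\ N(u,v]/(v-u).\tag{2.1}$$
This step function jumps at points $t_1<t_2<\cdots$. At $t_j$ it passes from $s_j$ to $s_{j+1}$, the last value being $0$. If $a^-<a^+$ and $t>0$ satisfies
$$N(u,t]\ge a^+(t-u)\ \text{ for }0\le u<t,\qquad N(t,v]\le a^-(v-t)\ \text{ for }v>t,\tag{2.2}$$
then $t$ is one of the $t_j$, and $s_{j+1}\le a^-<a^+\le s_j$.

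We attach to each jump the width
$$h_j=\sup\Big\{h\in(0,t_j):\ \tilde\lambda^{1/2}(t_j-h)-\tilde\lambda^{1/2}(t_j+h)\le h^{-1/2}\Big\},$$
an empirical version of the optimal cell length in Birgé (1989). For $0<\varepsilon\le1/4$, set
$$f_n^*(x)=\frac1{2n}\sum_j(s_j-s_{j+1})\int_{-1}^1 1\{x<t_j+\varepsilon h_j\theta\}\,d\theta .$$
This is a continuous decreasing density.

Following Groeneboom (1985), we compute losses through inverse functions. For $a>0$ let $U(a)=\sup\{x:\lambda(x)>a\}$, with $\sup\emptyset=0$. Let $U_n(a)=t_j$ and $h(a)=h_j$ when $s_{j+1}\le a<s_j$, and let both vanish when $a\ge s_1$. Then $U_n(a)$ maximizes $N(0,t]-at$. Define
$$G=\sum_jh_j\big[\min\{s_j-\lambda(t_j),\ \lambda(t_j)-s_{j+1}\}\big]_+,$$
$$H_\varepsilon(a)=h(a)\,1\{|U_n(a)-U(a)|<\varepsilon h(a)\}.$$

**LEMMA 1.** *For every sample,*
$$n\|f_n^*-f\|\le n\|\tilde f_n-f\|-\varepsilon G+2\varepsilon\int H_\varepsilon(a)\,da .$$

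PROOF. Put $\theta(a)=(s_j+s_{j+1}-2a)/(s_j-s_{j+1})$ on $[s_{j+1},s_j)$, and $U^*=U_n+\varepsilon h\theta$. Since $nf_n^*(x)$ is the measure of $\{a:U^*(a)>x\}$, Fubini's theorem gives
$$n\|f_n^*-f\|\le\int|U^*-U|,\qquad n\|\tilde f_n-f\|=\int|U_n-U|.$$
If $|e|=1$ and $ey\ge0$, then $|y+z|\le|y|+ez+2|z|1\{|y|<|z|\}$. On $[s_{j+1},s_j)$ we apply this with $y=t_j-U(a)$, $z=\varepsilon h_j\theta(a)$ and $e=\operatorname{sgn}(a-\lambda(t_j))$. The integral of $e\theta$ over this interval vanishes unless $s_{j+1}<\lambda(t_j)<s_j$, in which case it equals
$$-2\,\frac{(s_j-\lambda(t_j))(\lambda(t_j)-s_{j+1})}{s_j-s_{j+1}}\le-\min\{s_j-\lambda(t_j),\ \lambda(t_j)-s_{j+1}\}.\qquad\square$$

*Two functionals.* We shall compare $G$ and $H_\varepsilon$ with the same deterministic quantity. Consider the monotone curve formed by the points $(x,r)\in[0,+\infty)^2$ such that $\lambda(x+)\le r^2\le\lambda(x)$, where $\lambda(0)=+\infty$. Starting from a point with positive coordinates, mark successive points $(x_i,r_i)$ on it, in both directions, so that
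$$l_i=x_i-x_{i-1}>0,\qquad r_{i-1}-r_i=l_i^{-1/2}.$$
This is possible by continuity. In each direction we stop if we reach an axis. Since $l_i+l_i^{-1/2}\ge1$, the marks do not accumulate. Hence, up to endpoints, the *cells* $J_i=(x_{i-1},x_i)$ cover $\{\lambda>0\}$, and the intervals $(r_i^2,r_{i-1}^2)$ cover $\{U>0\}$.

The *weight* of $J_i$ is $w_i=r_il_i^{1/2}$. Thus
$$r_i^2\le\lambda\le r_{i-1}^2\text{ on }J_i,\qquad r_{i-1}l_i^{1/2}=w_i+1,\qquad w_i^2\le\Lambda(J_i)\le(w_i+1)^2.\tag{2.3}$$
A missing cell is given length and weight $0$. A cell is *large* if $w_i\ge W$ and *small* otherwise. Here $W\ge1$ is a universal constant, fixed in the first step of the proof of Lemma 3.

We also use the blocks $D_k=(2^k,2^{k+1}]$, $k\in\mathbb Z$, and the numbers $p_k=2^k\lambda(2^k)$, which satisfy $p_{k+1}/2\le\Lambda(D_k)\le p_k$. With $\phi(p)=\min(p^2,p^{1/2})$, set
$$A_1=\sum_{J_i\text{ large}}w_i,\qquad A_2=\sum_k\phi(p_k),\qquad A=A_1+A_2,\qquad B=\sum_k\min(1,\Lambda(D_k)).$$
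These quantities are finite, and $A>0$. Two facts will be used repeatedly.

(F1) An interval on which $0<\sup\lambda\le q\inf\lambda$ meets at most $2+W\log q$ small cells. Indeed, a small cell has $r_{i-1}^2/r_i^2>(1+1/W)^2\ge e^{1/W}$.

(F2) $\sum_k\Lambda(J_i\cap D_k)^{1/2}\le C(w_i+1)$. Indeed, apart from at most two of them, the nonempty sets $J_i\cap D_k$ have lengths in geometric progression.

**LEMMA 2.** *We have $nR_n(f,\tilde f_n)\le C(A+B)$. If $I(f)>0$, then $\liminf_n n^{-2/3}A>0$.*

PROOF. The interval $D_k'=\{x\in D_k:\lambda(x)>2^{-k}\}$ is empty unless $p_k>1$. The complement of $\bigcup D_k'$ is a finite union of intervals with total $\Lambda$-mass at most $B$. On these intervals we use the first bound in (1.1).

We use the second bound on the pieces $J_i\cap D'_k$. The oscillation of $\lambda$ on $J_i$ is at most $(2w_i+1)/l_i$. By (F2), the pieces of a large cell therefore contribute at most $Cw_i$ to $nR_n$. A piece of a small cell contributes at most $C$, and by (F1) there are at most $2+W\log p_k\le C\phi(p_k)$ such pieces in $D_k'$. This proves the first statement.

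By Hölder's inequality and (2.3),
$$\int_{J_i}|\lambda\lambda'|^{1/3}\le\big[(w_i+1)^2(2w_i+1)\big]^{1/3}\le2(w_i+1).$$
If $I(f)>0$, choose $0<u<v$ with $f(v)>0$ and $\int_u^v|ff'|^{1/3}>0$. By (F1), the number of small cells meeting $[u,v]$ is bounded in $n$. Hence $n^{2/3}\int_u^v|ff'|^{1/3}\le4A_1+O(1)$. $\square$

*Some classical inequalities.* Consider an increasing family of intervals with a common endpoint, and let $N_y$ be the count of the one whose expected count is $y$. Then
$$\mathbb P\Big[\sup_yN_y/y>2\Big]\le\frac12,\qquad \mathbb P\Big[\sup_{y\ge y_0}|N_y/y-1|>z\Big]\le\frac1{z^2y_0},\tag{2.4}$$
$$\mathbb P\Big[\inf_{y\ge y_0}N_y/y\le z\Big]\le e^{-y_0(z\log z-z+1)}\le e^{-y_0(1-\sqrt z)^2},\qquad 0<z<1,\tag{2.5}$$
$$\mathbb E\sup_{y\le y_0}|N_y-y|\le Cy_0^{1/2}.\tag{2.6}$$
Inequalities (2.4) and (2.5) come from Doob's inequality for the reverse martingale $N_y/y$. Inequality (2.6) is the Dvoretzky–Kiefer–Wolfowitz bound, applied conditionally on $N_{y_0}$. See Shorack and Wellner (1986).

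Next, let $M(y)$ count the points in $[0,y]$ among $m$ independent uniform points of $[0,1]$. For $\mu>0$,
$$\begin{aligned}\mathbb P[M(y)\le\mu y\text{ for all }y\le1]&=(1-m/\mu)_+,\\ \mathbb P[1+M(y)\ge\mu y\text{ for all }y\le1]&\ge1-\mu/(m+1).\end{aligned}\tag{2.7}$$
The first statement is the ballot theorem [Takács (1967)]. The second follows from the same cyclic argument. Extend the $m+1$ spacings $d_i$ periodically, and put $S_k=\sum_{i\le k}(1-\mu d_i)$. From $k$ to $k+1$, the quantity $\min_{j\ge k}S_j$ increases by at most $1$, and only if $S_j>S_k$ for all $j>k$. When $\mu<m+1$, its increase over a period is $m+1-\mu$. At least that many cyclic shifts therefore have positive partial sums, and exchangeability concludes.

*The first-order term.*

**LEMMA 3.** $\mathbb EG\ge cA$.

PROOF. *Step 1.* Let $J_i$ be a large cell of weight $w$ whose neighbours have weights at most $4w$. We show that the jumps located in $J_i$ contribute at least $cw$ to $\mathbb EG$. The constants in this step do not depend on $W$.

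Weights and contributions to $G$ are scale invariant, so we may assume $r_i=1$. Put $l=l_i=w^2$, $\sigma=1/w$ and $b=(1+\sigma)^2$, and take $W$ so large that $b\le3/2$. Then $1\le\lambda\le b$ on $J_i$. By (2.3), the neighbouring cells have lengths at most $25l$. Hence, for $t$ in the middle third of $J_i$,
$$\lambda\ge b+\sigma/5\ \text{ on }(0,t-26l),\qquad\lambda\le1-\sigma/5\ \text{ on }(t+26l,+\infty).$$
With $a^+=b+\sigma/10$ and $a^-=1-\sigma/10$, it follows that for $0\le u<t<v$,
$$\begin{aligned}(1-\sigma/20)\Lambda(u,t]&\ge a^+(t-u)-Cw,\\(1+\sigma/20)\Lambda(t,v]&\le a^-(v-t)+Cw.\end{aligned}\tag{2.8}$$

Place one observation at $t$, and let $N'$ count the other $n-1$. Let $E(t)$ be the event that (2.2) holds. Write $E(t)=E_1\cap E_2\cap E_3$, where $E_1$ collects the conditions with $v\le t+l/3$, $E_2$ those with $u\ge t-l/3$, and $E_3$ the others. Order the sample space by putting $(t,+\infty)$ before $(0,t)$. The three events are then increasing in each observation, so the inequality of Harris (1960) gives
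$$\mathbb P[E(t)]\ge\mathbb P[E_1]\,\mathbb P[E_2]\,\mathbb P[E_3].$$

For $E_1$, condition on $m=N'(t,t+l/3]$, change the time scale by $\Lambda$, and apply the first part of (2.7) with $\mu=(a^-/b)\Lambda(t,t+l/3]$. For $E_2$, use the second part with $m=N'(t-l/3,t]$ and $\mu=a^+\Lambda(t-l/3,t]$. Both intervals have $\Lambda$-mass between $l/3$ and $l/2\le n/2$. In both cases, therefore, $m$ is binomial with variance of order $w^2$ and mean within $Cw$ of $\mu$. If $W$ is large, the Berry–Esseen theorem shows that each of the events $m\le\mu-w$ and $m\ge\mu+w$ has probability at least $c$. Since $\mu\le Cw^2$, we get $\mathbb P[E_1]\ge c\sigma$ and $\mathbb P[E_2]\ge c\sigma$.

For $E_3$, let $\mathbb Q$ be the law of the $n-1$ observations when $\lambda$ is replaced by
$$\lambda_1=\lambda+3L\sigma\big(1_{(t-l/3,t)}-1_{(t,t+l/3)}\big),$$
where $L$ is a constant and $W\ge3L$. By (2.4) and (2.6), with $\mathbb Q$-probability at least $1/2$, all intervals $J$ with an endpoint at $t$ satisfy
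$$|N'(J)-\Lambda_1(J)|\le C'w+\sigma\Lambda_1(J)/20,$$
with $C'$ independent of $L$. For the intervals involved in $E_3$, the difference $\Lambda_1(J)-\Lambda(J)$ equals $Lw$ on the left of $t$ and $-Lw$ on the right. By (2.8), the choice $L=2(C+C')$ gives $\mathbb Q[E_3]\ge1/2$. The second moment of $d\mathbb Q/d\mathbb P$ is at most $\exp\int(\lambda_1-\lambda)^2/\lambda\le e^{6L^2}$. The Cauchy–Schwarz inequality yields $\mathbb P[E_3]\ge e^{-6L^2}/4$. We now fix $W$.

At most one observation can satisfy (2.2). The probability that one in the middle third of $J_i$ does is therefore
$$\int\lambda(t)\,\mathbb P[E(t)]\,dt\ge(l/3)\,c\,\sigma^2=:c_0,$$
the integral being over the middle third. Take $u=x_{i-1}$, and then $v=x_i$, in (2.1), and apply (2.4). We find that, with probability at least $1-c_0/2$,
$$\tilde\lambda(x_{i-1}+l/6)\le1+C\sigma,\qquad\tilde\lambda(x_i-l/6)\ge1-C\sigma .$$
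When both events occur, the jump has $h_j\ge cl$ and contributes at least $cl\sigma/10$ to $G$. This proves the claim.

Every other large cell has a neighbour, necessarily large, which is more than four times heavier. The total weight of these cells is thus at most $A_1/2$. Hence $\mathbb EG\ge cA_1$.

*Step 2.* Call $k$ a *peak* if $p_j\le2^{|j-k|/4}p_k$ for all $j$. For a given $j$, any $k$ maximizing $2^{-|j-k|/4}p_k$ is a peak and satisfies $\phi(p_j)\le2^{-|j-k|/8}\phi(p_k)$. Hence
$$A_2\le C\sum_{k\text{ peak}}\phi(p_k).$$
Let $k$ be a peak with $p_k>8(W+1)^3$. On $D_{k-1}$, the function $\lambda$ varies by a factor at most $3$. By (F1), the small cells meeting $D_{k-1}$ have total mass at most $2(W+1)^3$, so the large ones cover a part of $D_{k-1}$ of mass at least $p_k/4$. Thus
$$\phi(p_k)\le2\sum_{J_i\text{ large}}\Lambda(J_i\cap D_{k-1})^{1/2}.$$
By (F2), the sum over these peaks is at most $CA_1$.

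*Step 3.* It remains to show that, for a peak with $p=p_k\le8(W+1)^3$, the jumps in $D_{k-1}$ contribute at least $cp^2$ to $\mathbb EG$. Rescale so that $k=0$. Then $p\le\lambda\le3p$ on $[1/2,1]$.

If $T\ge1$ is a power of $2$, then $\lambda(T)\le pT^{-3/4}$ and $\Lambda(1/4,T]\le CpT^{1/4}$, whereas $\Lambda(0,1/4]\ge p/4$. So $q=\Lambda(1/4,T]/n$ satisfies $(1-q)^{-1}\le CT^{1/4}$. We can therefore fix a universal $T$ for which
$$\lambda(T)/(1-q)\le p/4,\qquad(1-q)^n\ge e^{-nq/(1-q)}\ge c.$$

Let $m=\min(n,\lceil3p\rceil)$. Consider the event that $m$ observations fall in $(1/2,\,1/2+1/(4m)]$, that the others avoid $(1/4,T]$, and that $N(T,v]\le p(v-T)/2$ for all $v>T$. Given the first two requirements, the third has probability at least $1/2$ by (2.4). The event thus has probability at least
$$\frac12\binom nm\Big(\frac p{4mn}\Big)^m(1-q)^n\ge c\Big(\frac p{4m^2}\Big)^m\ge cp,$$
because $m$ is bounded, and equals $1$ when $p\le1/3$.

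On this event, let $t\le3/4$ be the largest of the $m$ observations. We have $t\lambda(t)\le9p/4$, and also $t\lambda(t)\le\Lambda(0,t]\le n-p/4$. Hence $m\ge t\lambda(t)+p/4$. So (2.2) holds with
$$a^+=m/t\ge\lambda(t)+p/4,\qquad a^-=p/2\le\lambda(t)-p/2.$$
Finally, (2.1) with $u=1/4$ gives $\tilde\lambda(3/8)\le8m+p/2\le C$, so that the jump at $t$ has $h_j\ge c$. It contributes at least $cp$ to $G$. $\square$

*The second-order term.*

**LEMMA 4.** *As $\varepsilon\to0$, $A^{-1}\int\mathbb EH_\varepsilon(a)\,da\to0$, uniformly in $n$ and $f$.*

PROOF. Since $h\le U_n$, we have $H_\varepsilon(a)=0$ when $U(a)=0$. Fix $a$ with $U=U(a)>0$, and put
$$\rho=\rho(a)=\sup\{y\in(0,U):\lambda^{1/2}(U-y)\le a^{1/2}+y^{-1/2}\},$$
$\beta=(a^{1/2}+\rho^{-1/2})^2$ and $\nu=a\rho$. Then $a<\lambda\le\beta$ on $(U-\rho,U)$, and $\lambda\ge\beta$ on $(0,U-\rho)$.

*Step 1.* Suppose that $H_\varepsilon(a)>y\ge4\rho$. Then $U_n-h<U-y/2$, and the definition of $h$ gives
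$$\tilde\lambda(U-y/2)\le(a^{1/2}+y^{-1/2})^2\le(a^{1/2}+\rho^{-1/2}/2)^2=:\beta'.$$
Take $v=U-y/4$ in (2.1). The infimum of $N(u,v]/\Lambda(u,v]$, over the $u$ with $\Lambda(u,v]\ge\beta y/4$, is then at most $\beta'/\beta$. By (2.5),
$$\mathbb P[H_\varepsilon(a)>y]\le e^{-y/(16\rho)},\qquad y\ge4\rho.\tag{2.9}$$
In particular, $\mathbb EH_\varepsilon(a)\le20\rho$.

*Step 2.* We claim that for each $\eta>0$ there are $\delta>0$ and $\nu_0$, depending only on $\eta$, such that
$$\mathbb P[|U_n(a)-U|\le\delta\rho]\le\eta\quad\text{if }\nu\ge\nu_0.\tag{2.10}$$
The point $U_n(a)$ maximizes $Z(t)=N(0,t]-N(0,U]-a(t-U)$, and $\mathbb EZ(t)\le0$. For $\nu\ge1$ and $\delta<1$, inequality (2.6) gives
$$\mathbb E\sup_{|t-U|\le\delta\rho}Z(t)\le C(\delta\nu)^{1/2}.\tag{2.11}$$
Let $J=(U-\rho,U]$, so that $\nu\le\Lambda(J)\le4\nu$. For $t\in J$, put $u=\Lambda(t,U]/\Lambda(J)$. Since $a/\beta\ge1-2\nu^{-1/2}$,
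$$Z(t)\ge\big\{uN(J)-N(t,U]\big\}-u\big\{|N(J)-\Lambda(J)|+8\nu^{1/2}\big\}.$$
Outside an event of probability $4/L^2$, we have $|N(J)-\Lambda(J)|\le L\nu^{1/2}$. Given $N(J)$, the first term is $-N(J)^{1/2}$ times a uniform empirical process in $u$. A Brownian bridge minus any linear drift has an almost surely positive supremum. Donsker's theorem therefore provides $\xi>0$ and $\nu_0$, depending only on $\eta$, such that $\mathbb P[\sup_JZ\le\xi\nu^{1/2}]\le\eta/2$ for $\nu\ge\nu_0$. Together with (2.11) and Markov's inequality, this proves (2.10).

By (2.9), for any $L\ge4$,
$$\mathbb EH_\varepsilon(a)\le L\rho\,\mathbb P[|U_n(a)-U|\le\varepsilon L\rho]+(L+16)e^{-L/16}\rho.$$
Given $\eta$, we can thus choose $\nu_0>(2W+1)^2$ such that, for all small enough $\varepsilon$,
$$\mathbb EH_\varepsilon(a)\le\eta\rho(a)\quad\text{whenever }a\rho(a)\ge\nu_0.\tag{2.12}$$

*Step 3.* If $r_i^2<a<r_{i-1}^2$, then $x_{i-1}\le U(a)\le x_i$, and the definition of $\rho$ shows that
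$$\rho(a)\le\min\{l_i+l_{i-1},\ (r_{i-1}-a^{1/2})^{-2}\}.$$
Put $z_i=w_i+w_{i-1}+1\ge r_{i-1}(l_i+l_{i-1})^{1/2}$. On this range of levels, $a\rho(a)\le z_i^2$ and $\int\rho(a)\,da\le4z_i$. The range can contain a level with $a\rho(a)\ge\nu_0$ only if $J_i$ or $J_{i-1}$ is large. So the levels covered by (2.12) contribute at most $24\eta A_1$ to $\int\mathbb EH_\varepsilon$.

For the other levels, $\mathbb EH_\varepsilon(a)\le20\nu_0/a$. Moreover, $H_\varepsilon(a)>0$ implies that $h\le U_n\le2U$ and that some observation lies within $2\varepsilon U$ of $U$. Hence we also have $\mathbb EH_\varepsilon(a)\le8\varepsilon U^2\lambda(U/2)$. Those of these levels for which $U(a)\in D_{k+1}$ therefore contribute at most
$$\int_0^{2^{-k}p_k}\min\{20\nu_0/a,\ 128\,\varepsilon2^kp_k\}\,da\le C\nu_0\,\varepsilon^{1/4}\phi(p_k).$$
Here we used $\min(x,y)\le y$ when $p_k\le1$, and $\min(x,y)\le x^{3/4}y^{1/4}$ otherwise. Altogether,
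$$\int\mathbb EH_\varepsilon(a)\,da\le24\eta A_1+C\nu_0\,\varepsilon^{1/4}A_2,$$
and $\eta$ is arbitrary. $\square$

Lemmas 1, 3 and 4 give the following result, which fixes $\varepsilon$ for the rest of the paper.

**THEOREM 1.** *There are universal constants $\varepsilon,c_1>0$ such that, for all $n\ge1$ and all $f\in\mathscr F$,*
$$R_n(f,f_n^*)\le R_n(f,\tilde f_n)-c_1A/n.$$

Since the left-hand side is nonnegative, Lemma 2 implies
$$\liminf_n n^{1/3}R_n(f,\tilde f_n)>0\quad\text{if }I(f)>0.\tag{2.13}$$

## 3. A second estimator and a bound for its error.

*Approximation properties.* Let $\mathscr P_k$ be the set of functions which are affine on each of at most $k$ disjoint bounded intervals and vanish elsewhere. Put
$$d_k(f)=\inf_{\psi\in\mathscr P_k}\|f-\psi\|,\qquad\mathscr M(f,z)=\inf_{k\ge1}\big[d_k(f)+zk^{1/2}\big].$$
On compact intervals, the next lemma is an instance of the "little $o$" effect of nonlinear approximation; see Petrushev and Popov (1987).

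**LEMMA 5.** *If $f\in\mathscr F$ satisfies* (T), *then $kd_k(f)\to0$ and $\mathscr M(f,n^{-1/2})=o(n^{-1/3})$.*

PROOF. With $\pi_j=2^jf(2^j)$, condition (T) means that $\sum\pi_j^{1/2}<+\infty$. Given $0<\delta<1$, choose a finite union $J$ of consecutive blocks such that the remaining blocks contribute at most $\delta$ to this sum. On each remaining $D_j$, approximate $f$ by its averages over $\lfloor k\pi_j^{1/2}\rfloor$ equal intervals, or by $0$ if this number vanishes. The error on $D_j$ is at most $2\pi_j^{1/2}/k$. In total we use at most $k$ intervals, with an error at most $2\delta/k$.

On $J$, take the Lebesgue decomposition of $df$. Approximate the density of the absolutely continuous part by a step function. Cover most of the singular part by finitely many intervals, whose union $O$ has small length. This gives $f=f_1+f_2+f_3$, where $f_1$ is piecewise affine, $f_3$ varies only on $O$, and the total variations $v_2,v_3$ of $f_2,f_3$ satisfy $|J|v_2\le\delta$ and $|O|v_3\le\delta$.

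Cut $J$ at the knots of $f_1$, and into intervals of length at most $|J|/k$, and at most $|O|/k$ inside $O$. This takes $2k+O(1)$ intervals. Replacing $f_2+f_3$ by its averages on them costs at most $2\delta/k$. Hence $d_{4k}(f)\le4\delta/k$ for large $k$, which proves the first statement.

The choice $k=\lceil\delta n^{1/3}\rceil$ then gives $\limsup n^{1/3}\mathscr M(f,n^{-1/2})\le\delta^{1/2}$. $\square$

*The centre.* Assume $n\ge3$, and take three disjoint subsamples of size $m=\lfloor n/3\rfloor$. Let $P_m$ be the empirical measure of the first one. Let $\|\mu\|_k$ be the supremum of $\sum|\mu(J)|$ over families of at most $k$ disjoint intervals. The Vapnik–Chervonenkis inequality gives $\mathbb E\|P_m-f\|_k\le C(k/n)^{1/2}$ [Devroye and Lugosi (2001)]. For a large universal $C_0$, put
$$\zeta=C_0(\log n/n)^{1/2},\qquad\gamma_k=C_0(k/n)^{1/2}+\zeta.$$

We use a penalized form of the minimum distance method of Yatracos (1985). Choose $k$ and $\psi\in\mathscr P_k$ which minimize, within $1/n$,
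$$\Gamma(k,\psi)=\sup_j\big(\|\psi-P_m\|_j-\gamma_j\big)_++2\gamma_{8k}.$$
Let $g_n\in\mathscr F$ be closest to $\psi$ in $\mathbb L^1$, again within $1/n$. Both choices can be made measurably by using countable dense subsets.

*The radius.* For $1\le j\le n$, cut each block $D_k$ into $j$ equal intervals. This is a version of the geometric partition of Birgé (1987b). Replacing any $f\in\mathscr F$ by its averages on these intervals costs at most
$$\frac1j\sum_k2^k\big(f(2^k)-f(2^{k+1})\big)=\frac1j\sum_k2^{k-1}f(2^k)\le\frac1j.\tag{3.1}$$
Let $N'$ and $N''$ count the second and third subsamples. Summing over the intervals $J$ of the partition, set
$$V_j=\frac1{2m}\sum|N'(J)-N''(J)|,\qquad Q_j=\frac1{2m}\sum1\{N'(J)+N''(J)\ge1\},$$
$$T_j=\sum\Big|\frac{N'(J)+N''(J)}{2m}-g_n(J)\Big|-V_j,\qquad Y_j=(T_j)_++Q_j+\zeta.$$
For a universal $C_1\ge1$, the radius is
$$\hat\tau=C_1\min_{1\le j\le n}\big[1/j+Y_j+(Y_jV_j)^{1/2}\big].$$
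Estimating the loss from a separate sample is the approach of Robins and van der Vaart (2006) to $\mathbb L^2$-balls. The statistic $T_j$ resembles the test statistic of Diakonikolas, Gouleakis, Kane, Peebles and Price (2021).

Let $\Omega$ be the event on which the following hold:

- $\|P_m-f\|_k\le\gamma_k$ for all $k$;
- all the $T_j,V_j,Q_j$ are within $\zeta$ of their conditional means given the first subsample;
- $\|\tilde f_n-f\|$ is within $\zeta$ of $R_n(f,\tilde f_n)$.

With $g_n$ held fixed, each of these variables changes by at most $C/n$ when one observation is replaced. For the last one, note that adding an observation increases $\tilde\lambda$ pointwise, by (2.1), and increases its integral by $1$. The first condition is trivial for $k>n$. The bounded differences inequality and a union bound thus give, for $C_0$ large enough,
$$\mathbb P_f[\Omega]\ge1-n^{-4}\quad\text{for all }f\in\mathscr F.$$

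**THEOREM 2.** *Let $n\ge3$ and $f\in\mathscr F$. On $\Omega$, and hence with probability at least $1-n^{-4}$,*
$$\|g_n-f\|\le C\big[\mathscr M(f,n^{-1/2})+\zeta\big],\tag{3.2}$$
$$\max\{\|g_n-f\|,\ \zeta,\ cB/n\}\le\hat\tau.\tag{3.3}$$
*If $f$ satisfies* (T), *there is a deterministic sequence $\tau_n(f)=o(n^{-1/3})$ such that $\hat\tau\le\tau_n(f)$ on $\Omega$.*

PROOF. Let $\psi_1\in\mathscr P_{k_1}$ and $j=8\max(k,k_1)$. The support of $\psi-\psi_1$ can be split into at most $j$ intervals on which its sign is constant. Therefore
$$\|\psi-\psi_1\|=\|\psi-\psi_1\|_j\le\Gamma(k,\psi)+\Gamma(k_1,\psi_1)\le2\Gamma(k_1,\psi_1)+1/n.$$
On $\Omega$ we have $\Gamma(k_1,\psi_1)\le\|\psi_1-f\|+2\gamma_{8k_1}$. Since $\|g_n-f\|\le2\|\psi-f\|+1/n$, this proves (3.2).

Now fix $j\le n$ and condition on the first subsample. For each interval $J$ of the $j$th partition, put
$$\delta_J=f(J)-g_n(J),\qquad e_J=\min(f(J),1/m).$$
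Let $\sigma_J^2=f(J)(1-f(J))/(2m)$ if $f(J)\ge1/m$, and $\sigma_J=0$ otherwise. Write $\Delta=\sum|\delta_J|$, $e=\sum e_J$ and $S=\sum\sigma_J$. Then
$$ce\le\mathbb EQ_j\le e,\qquad B/n\le e\le\sum_k\min(f(D_k),j/m).\tag{3.4}$$

By the mean central limit theorem of Esseen (1958), a sum of i.i.d. centred variables bounded by $1$ is within Wasserstein distance $C$ of the centred normal law with the same variance. We apply this when $f(J)\ge1/m$, and use the triangle inequality otherwise. With $Z$ standard normal, we obtain
$$\big|\mathbb EV_j-S\,\mathbb E|Z|\big|\le Ce,\qquad\Big|\mathbb ET_j-\sum\Psi(\delta_J,\sigma_J)\Big|\le Ce,\tag{3.5}$$
where
$$\Psi(\delta,\sigma)=\mathbb E|\delta+\sigma Z|-\mathbb E|\sigma Z|=\int_0^{|\delta|}\mathbb P[\sigma|Z|\le u]\,du.$$
This function lies between $c\delta^2/(|\delta|+\sigma)$ and $|\delta|$.

On $\Omega$, we deduce that $e\le CY_j$, $S\le C(V_j+Y_j)$ and $\sum\Psi(\delta_J,\sigma_J)\le CY_j$. The Cauchy–Schwarz inequality gives $\Delta^2\le CY_j(\Delta+S)$, and hence
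$$\Delta\le C\big[Y_j+(Y_jV_j)^{1/2}\big].$$
By (3.1), applied to both $f$ and $g_n$, we have $\|g_n-f\|\le\Delta+2/j$. Also $Y_j\ge\max(\zeta,cB/n)$ by (3.4). This proves (3.3) if $C_1$ is large enough.

Finally assume (T), so that $\sum_kf(D_k)^{1/2}<+\infty$, and take $j=\lceil Ln^{1/3}\rceil$ with $L$ fixed. Then
$$S\le(j/m)^{1/2}\sum_kf(D_k)^{1/2}=O(n^{-1/3}).$$
By (3.4) and dominated convergence, $e=o((j/m)^{1/2})=o(n^{-1/3})$. On $\Omega$, Lemma 5 and (3.2) give $\Delta\le\|g_n-f\|=o(n^{-1/3})$. By (3.5), $Y_j=o(n^{-1/3})$ and $V_j=O(n^{-1/3})$, uniformly on $\Omega$. Hence $\limsup n^{1/3}\sup_\Omega\hat\tau\le C_1/L$, and $L$ is arbitrary. $\square$

## 4. The final estimator.

Given constants $K>6$ and $n_0\ge3$, define
$$\hat f_n=\begin{cases}g_n&\text{if }n\ge n_0\text{ and }\|g_n-\tilde f_n\|\ge K\hat\tau,\\ f_n^*&\text{otherwise.}\end{cases}$$

**THEOREM 3.** *For suitable universal $K$ and $n_0$, the decreasing densities $\hat f_n$ have the following properties.*

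(i) *$R_n(f,\hat f_n)<R_n(f,\tilde f_n)$ for all $n\ge1$ and all $f\in\mathscr F$.*

(ii) *If $f\in\mathscr F$ satisfies* (T), *then $n^{1/3}R_n(f,\hat f_n)\to0$.*

(iii) *If in addition $I(f)>0$, then $R_n(f,\hat f_n)/R_n(f,\tilde f_n)\to0$ and, for $n$ large enough depending on $f$,*
$$R_n(f,\hat f_n)\le C\big[\mathscr M(f,n^{-1/2})+(\log n/n)^{1/2}\big].\tag{4.1}$$

PROOF. For $n<n_0$, statement (i) is Theorem 1. Let $n\ge n_0$, and let $E$ be the event that $g_n$ is selected. On $E\cap\Omega$, Lemma 2 and (3.3) give
$$K\hat\tau\le\|g_n-f\|+R_n(f,\tilde f_n)+\zeta\le2\hat\tau+C(A+B)/n\le C'\hat\tau+CA/n.$$
If $K\ge2C'$, then $\|g_n-f\|\le\hat\tau\le2CA/(Kn)$ on this event.

The event $E\setminus\Omega$ needs some care, because $A$ can be arbitrarily small. On $E$ we have $\min_jQ_j\le\hat\tau\le2/K<1/3$, so some block $D_k$ contains four observations. If $A\le1$, all the $p_k$ are at most $1$, and this has probability at most $\sum p_k^4\le A^2$. In all cases, therefore,
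$$\mathbb P[E\setminus\Omega]\le\min(n^{-4},A^2)\le An^{-2}.$$
Losses are bounded by $2$, so Theorem 1 yields
$$R_n(f,\hat f_n)\le R_n(f,f_n^*)+\mathbb E\big[\|g_n-f\|1_E\big]\le R_n(f,\tilde f_n)-\Big(c_1-\frac{2C}K-\frac2n\Big)\frac An.$$
Choose $K$ and $n_0$ so that the bracket is at least $c_1/2$. Since $A>0$, this proves (i).

Now assume (T). If $R_n(f,\tilde f_n)\le(K+2)\tau_n(f)$, the same bound holds for $\hat f_n$ by (i). Otherwise, on $\Omega$,
$$\|g_n-\tilde f_n\|\ge R_n(f,\tilde f_n)-\zeta-\hat\tau\ge K\hat\tau.$$
Then $\hat f_n=g_n$ on $\Omega$, and (4.1) follows from (3.2). Both bounds are $o(n^{-1/3})$, which gives (ii). If $I(f)>0$, then by (2.13) the second case occurs for all large $n$, and (iii) follows. $\square$

REMARK. If $f$ has compact support and is $C^2$ on each of finitely many closed pieces, then $d_k(f)=O(k^{-2})$, and the right-hand side of (4.1) is $O(n^{-2/5})$. Neither the support nor the location of the jumps has to be known.

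The following converse uses the method of individual lower bounds, as in Birgé (1986).

**THEOREM 4.** *There is a universal $c>0$ with the following property. For any estimators $\bar f_n$ and any positive sequence $\eta_n\to0$, there is an $f\in\mathscr F$, supported by $[0,1]$ and bounded by $3/2$, with $f'=0$ almost everywhere, such that*
$$R_n(f,\bar f_n)\ge c\max\{R_n(f,\tilde f_n),\ \eta_nn^{-1/3}\}\quad\text{for infinitely many }n.$$

PROOF. For $j\ge1$, cut $D_{-j}$ into $k_j$ intervals of length $\ell_j=2^{-j}/k_j$, and put $n_j=\ell_j^{-3}$. Choose the $k_j$ successively, so large that
$$\eta_{n_j}\le2^{-j},\qquad\Big(2\ell_j\sum_{i<j}k_i\Big)^{1/2}\le2^{-j}.$$
Start from the density $3/2-x$ on $(0,1]$. On each interval, replace it either by its average or by its averages over the two halves, according to a binary coordinate of a sequence $\theta$. The resulting $f_\theta$ are decreasing densities, with values in $[1/2,3/2]$ on $(0,1]$.

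Apply (1.1) with $2k_j$ intervals of length $\ell_j$ on $(0,2^{1-j}]$, and with all the half-intervals on the rest of $(0,1]$. For every $\theta$, this gives
$$R_{n_j}(f_\theta,\tilde f_{n_j})\le C2^{-j}\ell_j.$$

On an interval of $D_{-j}$, the two possible shapes are at $\mathbb L^1$-distance $\ell_j^2/4$. Estimate the corresponding coordinate by the shape closer to $\bar f_{n_j}$, so that each error costs at least $\ell_j^2/8$. If $y_j(\theta)\in[0,1]$ is the expected proportion of errors in $D_{-j}$, then
$$R_{n_j}(f_\theta,\bar f_{n_j})\ge y_j(\theta)\,2^{-j}\ell_j/8.$$
Changing one such coordinate gives a $\chi^2$-divergence at most $\ell_j^3/8$. By Pinsker's inequality, the total variation distance between the laws of the two samples of size $n_j$ is at most $1/4$. The mean of $y_j(\theta)$ under independent fair coordinates is therefore at least $3/8$. By the reverse Fatou lemma, some $\theta$ satisfies $\limsup_jy_j(\theta)\ge3/8$. We take $f=f_\theta$. $\square$

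## 5. Conclusion.

In terms of risk, the pessimist has no reason to refuse the optimist's gain. The estimator $\hat f_n$ inherits every upper bound on the $\mathbb L^1$-risk of $\tilde f_n$ over $\mathscr F$, including (1.1) and the minimax bounds, with the same constants. Yet the Grenander estimator has asymptotic efficiency zero relative to it at every $f$ satisfying (T) with $I(f)>0$, however irregular $f$ may be.

This bears on Birgé's suggestion that his functional, the optimized sum of bias and error terms in (1.1), measures the difficulty of estimating $f$. At a fixed density satisfying (T) with $I(f)>0$, it overstates the attainable risk by a factor tending to infinity, even among estimators which are never worse than $\tilde f_n$. Under (T), the order $n^{-1/3}$ is forced only by densities that change with $n$. Theorem 4 shows the other side: for any competitor, there is a staircase density at which $\tilde f_n$ is within a constant factor of it for infinitely many $n$.

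Some questions remain. How large can $\varepsilon$ be taken in Theorem 1, and how much is then gained at moderate $n$? Can the three properties of Theorem 3 be obtained without splitting the sample? Does the same phenomenon occur for convex densities, for which we know no analogue of Lemma 1?
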